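\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\bits}{\{0,1\}}
\newcommand{\start}{\mathsf{start}}
\newcommand{\ok}{\mathit{ok}}
\newcommand{\dec}{\operatorname{dec}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\Ex}{\mathbb{E}}

\title{An Encoding-independent Lower Bound for\\
Decision-diagram Synthesis in Timeline-based Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Controllers for timeline-based games can be synthesized by a fixpoint
computation on a deterministic arena of doubly exponential size, and symbolic
techniques have been proposed to make this step practical. Counting states does
not limit such techniques, since a state takes only exponentially many bits and
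its encoding can be chosen freely. We prove an unconditional lower bound that
holds for every encoding. We construct games of size polynomial in $n$ that have
an arena with OBDDs of size $2^{\poly(n)}$ and a controller given by a circuit
of size $2^{O(n)}$. Yet, for every controller that runs until the goal is met,
representing both its reachable states and its transitions takes size
$2^{\Omega(2^{n/2})}$. So does representing both the reachable winning states
and the transitions of any deterministic arena. The bound applies to OBDDs, SDDs
and structured DNNFs that share a variable order, or a vtree, in which the
current and the next copy of each state bit are adjacent.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Timeline-based planning describes a system by state variables, whose values
evolve along timelines, and by synchronization rules, which relate the intervals
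where those values hold. The approach comes from space
operations~\cite{Mus94}, and its plan existence problem is EXPSPACE-complete
over discrete time~\cite{GMCO17}. \emph{Timeline-based games} hand some of the
decisions to an adversarial environment. Deciding their winner is
2EXPTIME-complete~\cite{GMO20}.

Acampora, Geatti, Gigante, Montanari and Picotti~\cite{AGG22,AGG24} gave a
synthesis procedure for these games. It builds a deterministic arena of doubly
exponential size, computes the winning region as an attractor, and extracts a
controller from it. They conclude by pointing to \emph{symbolic techniques} as
the means of making the fixpoint computation feasible. The standard such
technique encodes states as bit strings, and stores sets of states and
transition relations as ordered binary decision diagrams (OBDDs)~\cite{Bry86}.
This raises the question of whether a good encoding can remove one exponential
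from the size of the objects involved.

Known lower bounds do not answer it. Hardness for 2EXPTIME bounds the running
time, but gives no unconditional doubly exponential bound on the size of the
result. Bounds on the number of states, such as that of Della~Monica, Montanari
and Sala~\cite{DMS25}, concern explicit automata: a shift register of
exponential length has doubly exponentially many states, but an OBDD of
exponential size. For controllers given as unrestricted programs, Fearnley,
Peled and Schewe~\cite{FPS12} showed that the analogous question for temporal
logics is tied to open problems of complexity theory. For OBDDs, exponential
blow-ups in reachability computations are known~\cite{Saw06,Bol10}, but there
the encoding is part of the input. The communication-based bounds of knowledge
compilation~\cite{PD10,BCMS16} also concern a given Boolean function, even when
auxiliary variables are allowed~\cite{MW19}. A synthesis tool, instead, chooses
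both the arena and the encoding, and any single set of states becomes trivial
after a renumbering. Meinel and Theobald~\cite{MT99} showed that the encoding
makes an exponential difference already for counters. Bounds valid for all
labellings have been obtained for classes of graphs by
counting~\cite{NuW09,Gil13}, but there are too few games of a given size for
counting to be of use here.

In this paper, we show that no encoding removes the second exponential in the
worst case. We exhibit games $G_n$, of size polynomial in $n$ and without domain
rules, for which every controller, and the winning region of every deterministic
arena taken together with its transitions, need diagrams of size
$2^{\Omega(2^{n/2})}$. The encoding may be redundant, and need not be
efficiently computable. Besides OBDDs, the bound covers sentential decision
diagrams (SDDs)~\cite{Dar11} and structured DNNFs~\cite{PD08}. The games do have
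an arena with OBDDs of singly exponential size, so the blow-up is caused by
solving the game. They also have controllers given by circuits of singly
exponential size. We know of no earlier superpolynomial bound of this kind,
valid for all encodings, for machines that have small circuits. The controllers
of~\cite{AGG22,AGG24} are doubly exponential even when listed explicitly, so the
bound is optimal up to the polynomial in the top exponent.

The result makes two assumptions on the representation. First, the transitions
for each move are held in one diagram, and all diagrams share a variable order,
or a vtree, that keeps the two copies of each state bit adjacent. Second, the
set of strings that encode reachable states (for arenas, reachable winning
states) counts towards the size, and controllers stop once the goal is met. We
show that the bound fails for $G_n$ if that set is not counted.

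Section~\ref{sec:preliminaries} recalls the games and defines their symbolic
solutions. Section~\ref{sec:tests} contains the main technical step, a family of
tests on words that no encoding makes simultaneously easy.
Section~\ref{sec:synthesis} turns the tests into a game and derives the lower
bounds. Section~\ref{sec:conclusions} discusses what remains open.

\section{Timeline-based games and their symbolic solutions}
\label{sec:preliminaries}

In this section, we recall the part of the framework of~\cite{GMO20,AGG22} that
we need, and we fix a measure of symbolic size.

\subsection{Timelines, rules, plays}

A \emph{state variable} has a finite domain, a transition function telling which
values may follow which, bounds on the duration of each value, and a tag marking
each value as controllable or not. Its \emph{timeline} is a sequence of adjacent
intervals of discrete time, called \emph{tokens}, each carrying a value. A
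\emph{synchronization rule} has the form
\[
  a_0[x_0=v_0]\to\mathsf E_1\lor\dots\lor\mathsf E_r ,
\]
where each $\mathsf E_i$ asks for tokens $a_1[x_1=v_1],a_2[x_2=v_2],\dots$ that
satisfy a conjunction of atoms. The rule holds if, for every token $a_0$ of
$x_0$ with value $v_0$, some $\mathsf E_i$ holds. A \emph{goal} is a rule with
$\top$ on the left, and simply asserts its right-hand side. We only use atoms
$\start(a)\le_{l,u}\start(b)$, meaning $l\le\start(b)-\start(a)\le u$, with $l$
and $u$ written in binary. We write $=$ for $\le_{0,0}$ and $\le$ for
$\le_{0,\infty}$.

In a \emph{timeline-based game}, each variable belongs to the controller,
Charlie, or to the environment, Eve. A \emph{round} is a move of Charlie
followed by a reply of Eve. As in the arena of~\cite{AGG22}, starting and ending
rounds alternate. In a \emph{starting round}, each player starts a token on each
of their variables that has no open token. The game begins with such a round, at
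time $0$. In an \emph{ending round} time advances: Charlie either ends some
controllable tokens one time unit later or waits, and Eve ends a possibly empty
set of uncontrollable tokens. A \emph{play} is a finite sequence of rounds, each
applicable after the previous ones.

A play is \emph{successful} if the tokens started so far satisfy the
\emph{system rules} of the game and respect the transition functions and the
duration bounds. A token that reaches its maximum duration and is not ended
violates its bounds. Our games have no domain rules, so all strategies of Eve
are admissible. A play is \emph{winning} if Charlie can force it to extend, by
zero or more rounds, to a successful play. Charlie \emph{wins} the game if the
empty play is winning.

\begin{definition}[Controllers and arenas]
\label{def:machines}
A \emph{controller} is a finite Moore machine that outputs the moves of Charlie,
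reads those of Eve, reaches a successful play whatever Eve does, and stops at
the first one. Its transitions are labelled by rounds.

An \emph{arena} is a deterministic finite automaton over moves, with a partial
transition function, that reads only applicable moves, reads every applicable
reply of Eve, and accepts exactly the successful plays. Its \emph{winning
region} is Charlie's attractor of the final states.

In both cases, all states are required to be reachable.
\end{definition}

A play thus leads to the winning region of an arena if and only if it is
winning.

\subsection{Symbolic representations}

A \emph{vtree} for $\bits^m$ is a binary tree whose leaves are the positions
$1,\dots,m$. Each node defines a \emph{cut}, which separates the positions below
the node from the others. A cut splits a string into a left and a right part. It
splits a pair of strings in the same way, the left part of the pair consisting
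of the left parts of both. A \emph{rectangle} is the product of a set of left
parts and a set of right parts.

\begin{definition}[Width]
Given a vtree, a set of strings or of pairs of strings has \emph{width} at most
$S$ if, for every cut, it is a union of at most $S$ rectangles.
\end{definition}

The models of a structured DNNF of size $S$ form a union of $O(S)$ rectangles,
for every cut of the vtree that it respects~\cite{PD10,BCMS16}. OBDDs and SDDs
are special cases. Hence a set represented in any of these formats with size $S$
has width $O(S)$. So does a relation, if the two copies of each bit are siblings
in the vtree, or consecutive in the variable order. If moves are encoded by
further variables, fixing these variables gives the relation of each move
without increasing the size.

Intersections, relational compositions and projections of rectangles are
rectangles. Therefore widths at most add under union, at most multiply under
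intersection and composition, and do not grow under projection.

The following notion covers controllers and winning regions at once.

\begin{definition}[Symbolic solution]
\label{def:solution}
Consider a string $q_0\in\bits^m$ and a relation
$T_\rho\subseteq\bits^m\times\bits^m$ for each round $\rho$. A string $q$ is
\emph{sound for} a play $\pi$ if, whenever a possibly empty path labelled
$\bar\rho$ leads from $q$ to some $q'$:
\begin{enumerate}
\item $\pi\bar\rho$ is a winning play;
\item unless $\pi\bar\rho$ is successful, Charlie has an applicable move $\mu$
  such that $q'$ has a $T_{(\mu,\mu')}$-successor for every applicable reply
  $\mu'$.
\end{enumerate}
The system is a \emph{symbolic solution} if $q_0$ is sound for the empty play,
and every string with an outgoing transition is sound for some play. Its
\emph{size} is the least $S\ge m$ such that, for some vtree, every $T_\rho$ has
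width at most $S$.
\end{definition}

A symbolic solution may be nondeterministic, and may use many strings for the
same situation. Note that soundness propagates: in the notation above, $q'$ is
sound for $\pi\bar\rho$.

\section{A family of tests that is hard for every encoding}
\label{sec:tests}

In this section we define Boolean functions of a long word $w$, called
\emph{tests}, each described by $O(n^2)$ bits. We prove that, however words are
encoded, the codes that pass some test, or those that fail it, form a set of
large width. Logarithms are in base $2$, the parameter $n$ is assumed to be large
enough, and
\[
  c=2^n,\qquad M=c^{12},\qquad k=16c,\qquad p=\frac1{4k}=2^{-(n+6)},\qquad s=72n .
\]

\subsection{The tests}

Let $\mathbb F$ be the field with $M^2=2^{24n}$ elements, written as bit
strings. We read $w\in\bits^M$ as the polynomial
$w(\alpha)=\sum_{i<M}w_i\alpha^{M-1-i}$ over $\mathbb F$. A \emph{seed} is a
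triple $e=(\alpha,\beta,\beta')\in\mathbb F^3$, that is, a string of $s$ bits.

We group seeds by the polynomial design of Nisan and Wigderson~\cite{NW94}. Fix
a prime $\ell$ with $s\le\ell\le2s$. For $1\le j\le k$, let $f_j$ be the
polynomial over $\mathbb Z_\ell$, of degree at most $n$, whose coefficients are
the base-$\ell$ digits of $j-1$. An array $y\in\bits^{s\times\ell}$ determines
the seeds $e_j(y)=(y_{i,f_j(i)})_{0\le i<s}$. If $y$ is uniform, so is each
$e_j(y)$. For $j\ne j'$, the seeds $e_j(y)$ and $e_{j'}(y)$ read at most $n$
common positions of $y$.

\begin{definition}[Tests]
For a seed $e=(\alpha,\beta,\beta')$, let $h_e(w)=1$ if the first $n+6$ bits of
$\beta\,w(\alpha)+\beta'$ are zero, and $h_e(w)=0$ otherwise. For an array $y$,
let $g_y(w)=\bigvee_{j=1}^k h_{e_j(y)}(w)$. The \emph{tests} are the functions
$h_e$ and $g_y$.
\end{definition}

The next statement is a form of the leftover hash lemma~\cite{ILL89}. The
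\emph{collision probability} of a random variable is the probability that two
independent copies of it are equal.

\begin{lemma}[Hashing]
\label{lem:hash}
Let $e$ be a uniform seed.
\begin{enumerate}
\item $\Pr_e[h_e(w)=1]=p$ for all $w$, and $\Pr_e[h_e(w)\ne h_e(w')]\ge p$ for
  all $w\ne w'$.
\item If a random word $W$ has collision probability $\gamma$, then
  \[
    \Ex_e\left|\frac{\Pr_W[h_e(W)=1]}{p}-1\right|\le\sqrt{\frac{\gamma+1/M}{p}} .
  \]
\end{enumerate}
\end{lemma}
\begin{proof}
The element $\beta w(\alpha)+\beta'$ is uniform, which gives the first equality.
If $w\ne w'$, then $w(\alpha)=w'(\alpha)$ for less than a fraction $1/M$ of the
points $\alpha$. For any other $\alpha$, the elements $\beta w(\alpha)+\beta'$
and $\beta w'(\alpha)+\beta'$ are independent. So $h_e(w)=h_e(w')=1$ with
probability at most $p^2+p/M$, and the two values differ with probability at
least $2(p-p^2-p/M)\ge p$. Moreover, as a function of $e$, the quantity
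$\Pr_W[h_e(W)=1]$ has mean $p$ and second moment at most $\gamma p+p^2+p/M$.
Item~2 follows by the Cauchy--Schwarz inequality.
\end{proof}

In particular, any two distinct words are separated by some $h_e$.

\subsection{From an encoding to a matrix}

Given a rectangle of codes, we can form the matrix of the words that they
encode. Three properties of such matrices will matter.

\begin{definition}[Easy, separated and spread matrices]
Let $(W_{uv})_{u,v\in I}$ be a square matrix with entries in $\bits^M$, and let
$\delta=2^{-4c^5}$. The matrix is:
\begin{itemize}
\item \emph{easy} if, for every test, its cells can be partitioned into at most
  $2^c$ rectangles on each of which the test is constant;
\item \emph{separated} if no diagonal entry occurs in any other cell;
\item \emph{spread} if $\Pr[W_{uv}=W_{uv'}]\le\delta$ and
  $\Pr[W_{uv}=W_{u'v}]\le\delta$, for independent uniform $u,u',v,v'\in I$.
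\end{itemize}
\end{definition}

The first two properties pass to principal submatrices. Our aim is the third,
which says that neither half of a code comes close to determining the word. We
obtain it in two steps.

\begin{lemma}[Choosing a cut]
\label{lem:cut}
Let $m\le2^c$, let $C\subseteq\bits^m$ have width at most $2^c$, and let
$\dec:C\to\bits^M$ be onto. Then, for some cut, there are left parts
$(a_u)_{u\in I}$ and right parts $(b_v)_{v\in I}$, with $|I|\ge2^{c^{10}}$, such
that all strings $(a_u,b_v)$ lie in $C$ and the matrix $W_{uv}=\dec(a_u,b_v)$ is
separated.
\end{lemma}
\begin{proof}
Let $D=2^{2c^{10}}$. We maintain a partial assignment to the $m$ positions,
initially empty. Let $\nu$ be the number of words $\dec(q)$ such that $q\in C$
extends it, so that initially $\nu=2^M$.

Suppose that $f\ge2$ positions are free. Descend from the root of the vtree,
always to a child with the most free positions, and stop at the first node with
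at most $2f/3$ of them. This node has more than $f/3$, so each side of its cut
has between $1$ and $2f/3$ free positions. If the free positions of one side can
be assigned so that at least $\nu/D$ words remain, we do so and repeat.

There are at most $\log_{3/2}m\le2c$ such steps. Hence
$\nu\ge2^M/D^{2c}=2^{c^{12}-4c^{11}}>2$ throughout, and at least two positions
are always free. The process must therefore stop at a cut where every assignment
to either side leaves fewer than $\nu/D$ words.

The strings of $C$ that extend the final assignment form a union of at most
$2^c$ rectangles for this cut. One of them encodes at least $\nu/2^c$ words.
Choose one of its cells for each such word. Join two distinct words if one of
them occurs in the row or in the column of the cell chosen for the other. Every
row and column contains fewer than $\nu/D$ words, so this graph has average
degree at most $4(\nu/D-1)$. By Tur\'an's theorem, it has an independent set $I$
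of size at least $(\nu/2^c)/(4\nu/D)\ge2^{c^{10}}$. The rows and columns of the
cells chosen for $I$ give the required matrix.
\end{proof}

Off the diagonal, a separated matrix may still be very degenerate. If it is
easy, we can remove the degeneracy by adapting the rank-halving argument of
Nisan and Wigderson~\cite{NW95}. The cleaning step in the proof is in the spirit
of~\cite{GL14}.

\begin{lemma}[Spreading]
\label{lem:spread}
An easy separated matrix of order at least $2^{c^{10}}$ has a nonempty spread
principal submatrix.
\end{lemma}
\begin{proof}
Read seeds as integers, and define the real matrix
$Z_{uv}=1+\sum_e2^eh_e(W_{uv})$. Its entries are positive, and two of them are
equal exactly when the corresponding words are. Since $W$ is easy,
$\rank Z\le1+2^{s+c}\le2^{2c}$. We write $Z[A,B]$ for a submatrix, and prove the
following.

\smallskip\noindent\emph{Claim. If $W[I,I]$ is not spread, there is
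$I'\subseteq I$ with $|I'|\ge2^{-2c^8}|I|$ and
$\rank Z[I',I']\le(\rank Z[I,I]+1)/2$.}\smallskip

We measure sets of cells by their density in $I\times I$. By symmetry, assume
that the first condition for being spread fails. Then there is a column $v_0$
such that the \emph{good} cells, those with $W_{uv}=W_{uv_0}$, have density more
than $\delta$. Call the other cells \emph{bad}.

Say that a cell \emph{passes} a seed $e$ if $h_e(W_{uv})=h_e(W_{uv_0})$. Split
each rectangle of the partition for $h_e$ according to the value of
$h_e(W_{uv_0})$, which depends only on the row. This shows that the cells
passing $e$ form a disjoint union of at most $2^c$ rectangles, and so do those
failing it. A cell is bad if and only if it fails some seed. So the bad cells
form a union of at most $2^{s+c}\le2^{2c}$ rectangles.

Let $\eta=2^{-4c-3}$ and draw $c^7$ independent seeds. By Lemma~\ref{lem:hash},
a bad cell passes all of them with probability at most
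$\exp(-c^6/64)\le\delta\eta$. Fix seeds for which the bad cells passing all of
them have density at most $\delta\eta$. The cells passing all the seeds include
the good ones, and form a disjoint union of at most $2^{c^8}$ rectangles. Among
these rectangles, those of density below $\delta2^{-c^8-1}$ have total density
at most $\delta/2$. So do those in which more than a fraction $2\eta$ of the
cells is bad. Hence some rectangle $A\times B$ is of neither kind.

Each of the at most $2^{2c}$ bad rectangles covers at most a fraction
$2\eta=2^{-4c-2}$ of $A\times B$. It thus covers at most a fraction $2^{-2c-1}$
of the rows in $A$, or of the columns in $B$. Delete those rows or columns. What
remains is a rectangle $A'\times B'$ of good cells, with at least half of $A$
and half of $B$. In particular,
$|A'|,|B'|\ge\delta2^{-c^8-2}|I|\ge2^{-2c^8}|I|$. Each row of $Z[A',B']$ is
constant, so this matrix has rank $1$. Frobenius' rank inequality gives
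\[
  \rank Z[A',I]+\rank Z[I,B']\le\rank Z[I,I]+1 .
\]
The claim holds with $I'=A'$ or with $I'=B'$.

Now apply the claim until the submatrix is spread or $Z[I,I]$ has rank $1$. Each
step at least halves $\rank Z[I,I]-1$, so there are at most $2c$ steps, and in
the end $|I|\ge2^{c^{10}-4c^9}\ge1/\delta$. If the rank is $1$, write
$Z_{uv}=\xi_u\xi'_v$ with nonzero factors. Since the matrix is separated, the
$\xi_u$ are pairwise distinct, and so are the $\xi'_v$. Then no row or column
repeats an entry, both collision probabilities equal $1/|I|\le\delta$, and the
submatrix is spread in this case too.
\end{proof}

\subsection{Spread matrices are not easy}

Here is the idea of the last step. A rectangle on which $g_y$ vanishes must
reveal something about the row or the column for each of $k$ seeds, as in
information-theoretic bounds for set disjointness~\cite{BJKS04}. If its name has
only $c=k/16$ bits, these pieces of information must be correlated. Since the
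encoding is arbitrary, we cannot rule out such correlations. Instead we
condition on them, as in correlation rounding~\cite{RT12}, and show that this
lowers a bounded potential. The design makes the conditioning cheap, as it does
in Trevisan's extractor~\cite{Tre01}, so that it can be repeated until the
potential becomes negative.

We write $\Delta$ for total variation distance, $[X\mid R]$ for the conditional
law of $X$ given $R$, and $H_2$ for the binary entropy function. We use the
following standard continuity bound. If two laws of a pair $(A,B)$ are at
distance at most $\varepsilon$, and $A$ ranges over a set of size $a$, then the
two values of $H(A\mid B)$ differ by at most
\begin{equation}
\label{eq:continuity}
  \varepsilon\log a+H_2(\varepsilon).
\end{equation}
Indeed, the two laws are mixtures with a common component of weight
$1-\varepsilon$. The conditional entropy of such a mixture exceeds the weighted
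average over its two components by an amount between $0$ and $H_2(\varepsilon)$.

\begin{lemma}[Hardness]
\label{lem:hard}
No spread matrix is easy.
\end{lemma}
\begin{proof}
Suppose that a matrix is both spread and easy, and fix a partition for each
test. Let $U$ and $V$ be an independent uniform row and column, and let
$W=W_{UV}$. A \emph{record} is a random variable $R$, jointly distributed with
$(U,V)$, that takes at most $2^{c^5}$ values. Let $e$ be a uniform seed,
independent of $(R,U,V)$. Let $L\in\{1,\dots,2^c\}$ be the index of the
rectangle that contains $(U,V)$ in the partition for $h_e$. We write $\Pr^*$ and
$H^*$ for probability and entropy conditioned on the event $h_e(W)=1$, which has
probability $p$. The potential of a record is
\[
  \Phi(R)=H^*(L\mid e,R)\in[0,c].
\]
We show that, for every record $R$, there is a random variable $B$ with at most
$2^{32c^3}$ values such that
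\begin{equation}
\label{eq:drop}
  \Phi((R,B))\le\Phi(R)-1/32 .
\end{equation}
Starting from a constant record, this can be done $32c+1$ times, because
$(32c+1)\,32c^3\le c^5$. The potential would then be negative, which is a
contradiction.

\medskip\noindent\emph{Step 1: neither side notices the conditioning.}
Let $\gamma_{r,u}$ be the collision probability of $W$ given $R=r$ and $U=u$. A
collision probability lies between the largest probability of a value and its
square. Since the matrix is spread,
\[
  \Ex\,\gamma_{R,U}\le\sum_{r,u}\max_w\Pr[r,u,w]
  \le2^{c^5}\sum_u\max_w\Pr[u,w]\le2^{c^5}\sqrt\delta\le1/M .
\]
The law of $(e,R,U)$ under $\Pr^*$ has density $\Pr[h_e(W)=1\mid e,R,U]/p$ with
respect to its law under $\Pr$. By Lemma~\ref{lem:hash} and Jensen's inequality,
the two laws are at distance at most $\frac12\sqrt{2/(pM)}\le\varepsilon$, where
$\varepsilon=c^{-2}$. The same holds for $(e,R,V)$.

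\medskip\noindent\emph{Step 2: each side samples a rectangle.}
For every $j\le k$ and every seed $e'$, define a random variable $X_{j,e'}$ as
follows. When $R=r$ and $U=u$, draw it with fresh randomness from the law
\[
  {\Pr}^*[\,L=\cdot\mid e=e',R=r,U=u\,].
\]
If the condition has probability zero under $\Pr^*$, set $X_{j,e'}=\bot_1$. Thus
$X_{j,e'}$ is either $\bot_1$ or the index of a rectangle on which $h_{e'}=1$
and whose rows include $U$. Define $Y_{j,e'}$ in the same way from $(R,V)$,
using a different symbol $\bot_2$. Under $\Pr$, the seed $e$ is independent of
all these variables.

Let $B$ be any fixed tuple of variables $X_{i,e'}$ with $i<j$. Under $\Pr$, and
given $(e,R,U)$, the tuple $B$ is independent of $(V,X_{j,e})$. Both $L$ and the
event $h_e(W)=1$ are determined by $(e,U,V)$. So under $\Pr^*$, and given
$(e,R,U)$, the tuple $B$ keeps its law and is independent of $L$. The two laws
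below are therefore obtained by applying the same random map to the two laws of
$(e,R,U)$, and Step~1 gives
\begin{equation}
\label{eq:transfer}
  \Delta\big((e,R,B,X_{j,e})\text{ under }\Pr,\;
             (e,R,B,L)\text{ under }{\Pr}^*\big)\le\varepsilon .
\end{equation}
The same holds with $Y$ in place of $X$. Taking $B$ empty in both cases, we get
\begin{equation}
\label{eq:close}
  \Ex_{e'}\Ex_R\,\Delta\big([X_{j,e'}\mid R],[Y_{j,e'}\mid R]\big)\le2\varepsilon ,
\end{equation}
where $e'$ is uniform.

\medskip\noindent\emph{Step 3: the samples of one side are correlated.}
Fix an array $y$, and write $X_j=X_{j,e_j(y)}$ and $Y_j=Y_{j,e_j(y)}$. Let
$\Gamma$ be the rectangle that contains $(U,V)$ in the partition for $g_y$.

If $g_y=0$ on $\Gamma$, then $[X_j\mid R,\Gamma]$ and $[Y_j\mid R,\Gamma]$ have
disjoint supports. Indeed, a common value would name a rectangle on which
$h_{e_j(y)}=1$ and that shares both a row and a column with $\Gamma$. The two
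rectangles would then share a cell, and $g_y$ would be $1$ on that cell. Put
\[
  a_{y,j}=\Ex\,\Delta\big([X_j\mid R,\Gamma],[X_j\mid R]\big),\qquad
  a'_{y,j}=\Ex\,\Delta\big([Y_j\mid R,\Gamma],[Y_j\mid R]\big).
\]
By the triangle inequality,
\[
  a_{y,j}+a'_{y,j}+\Ex\,\Delta\big([X_j\mid R],[Y_j\mid R]\big)\ge\Pr[g_y(W)=0].
\]
Now average over uniform $y$ and $j$. Each $e_j(y)$ is uniform, so the
right-hand side becomes at least $1-kp=3/4$, and by~\eqref{eq:close} the third
term becomes at most $2\varepsilon\le1/4$. Exchanging the roles of rows and
columns if needed, we may assume that $\Ex_{y,j}\,a_{y,j}\ge1/4$. Pinsker's and
Jensen's inequalities then give
\[
  \Ex_{y,j}\,I(X_j;\Gamma\mid R)\ge2\,(1/4)^2=1/8 .
\]
On the other hand, for each $y$ the chain rule gives
\[
  \sum_jI(X_j;\Gamma\mid R)
  \le\sum_j\big(I(X_j;X_{<j}\mid R)+I(X_j;\Gamma\mid R,X_{<j})\big)
  \le\sum_jI(X_j;X_{<j}\mid R)+H(\Gamma).
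\]
Since $H(\Gamma)\le c=k/16$, we conclude that
$\Ex_{y,j}\,I(X_j;X_{<j}\mid R)\ge1/16$.

\medskip\noindent\emph{Step 4: a short table lowers the potential.}
Fix $j$, and the bits of $y$ not read by $e_j$, so that the average of
$I(X_j;X_{<j}\mid R)$ over the remaining bits is still at least $1/16$. These
remaining bits form the uniform seed $e_j(y)$. As they vary, each $e_i(y)$ with
$i<j$ takes at most $2^n=c$ values. Let $B$ be the tuple of all $X_{i,e'}$ such
that $i<j$ and $e'$ is one of the values of $e_i(y)$. It has at most $16c^2$
entries, each with at most $2^c+1$ values, so it takes at most $2^{32c^3}$
values.

For each value of the remaining bits, $X_{<j}$ is a function of $B$. Therefore
\[
  H(X_{j,e}\mid e,R)-H(X_{j,e}\mid e,R,B)=\Ex_{e'}\,I(X_{j,e'};B\mid R)\ge1/16 .
\]
By~\eqref{eq:transfer} and~\eqref{eq:continuity},
\[
  \Phi(R)-\Phi((R,B))\ge1/16-2\big(\varepsilon(c+1)+H_2(\varepsilon)\big)\ge1/32 .
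\]
This proves~\eqref{eq:drop}.
\end{proof}

To combine the lemmas, we use a theorem of Aho, Ullman and
Yannakakis~\cite{AUY83} (see also~\cite{KN97}): if the $0$-cells and the
$1$-cells of a Boolean matrix are each a union of at most $S\ge2$ rectangles,
then the matrix can be partitioned into $2^{O(\log^2S)}$ constant rectangles.

\begin{theorem}[Width of the tests]
\label{thm:tests}
There is a constant $\varepsilon_0>0$ such that the following holds for all
large $n$. Let $C\subseteq\bits^m$, let $\dec:C\to\bits^M$ be onto, and fix a
vtree. If $m\le S$ and, for every test $\theta$ and bit $b$, the set
$\{q\in C\mid\theta(\dec(q))=b\}$ has width at most $S$, then
$\log S\ge\varepsilon_02^{n/2}$.
\end{theorem}
\begin{proof}
Suppose that $\log S<\varepsilon_0\sqrt c$. The set $C$ is the union of two of
the given sets, so it has width at most $2S\le2^c$, and Lemma~\ref{lem:cut}
yields a separated matrix. In that matrix, the cells where a test takes a given
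value form a union of at most $S$ rectangles. If $\varepsilon_0$ is small
enough, the matrix is thus easy, by the theorem just quoted. By
Lemma~\ref{lem:spread}, it has a submatrix that is both easy and spread. This
contradicts Lemma~\ref{lem:hard}.
\end{proof}

\section{Symbolic controller synthesis}
\label{sec:synthesis}

In this section we build a game in which Eve spells a word and names a test, and
Charlie has to give the outcome at once.

\subsection{From the tests to the game}

A \emph{query} $\theta$ consists of a flag and an array $y$, and lists $k$
seeds. These are $e_1(y),\dots,e_k(y)$ if the flag is $1$, and $k$ copies of
$e_1(y)$ otherwise. We write $\theta(w)$ for the disjunction of $h_e(w)$ over
the listed seeds. Queries have $O(n^2)$ bits, and denote exactly the tests.

All variables of the game $G_n$ have domain $\bits$, and all their values are
controllable and have duration exactly $1$. We write $x(t)$ for the value of the
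token of $x$ that starts at time $t$. Charlie has a variable $o$ in which both
values can only be followed by $0$, so that $o$ can be $1$ only at time $0$. All
other transitions are unrestricted. Each player has some \emph{input} variables,
which are read as follows.
\begin{enumerate}
\item At times $0,\dots,M-1$, Eve's input $z$ spells a word $w$.
\item At time $M$, other inputs of Eve give a query $\theta$.
\item At time $M+1$, an input of Charlie gives an \emph{answer} $b\in\bits$.
\item At time $M+2$, inputs of Charlie give an index $j_1\in\{1,\dots,k\}$, and
  inputs of Eve give an index $j_0\in\{1,\dots,k\}$, each in $\log k$ bits. The
  \emph{disputed seed} is the $j_b$-th seed of $\theta$.
\end{enumerate}

The remaining variables belong to Charlie, and are the \emph{wires} of a
sequential circuit, called the \emph{referee}. A wire $x$ is either a gate or a
delay. A \emph{gate} is the negation of a wire or the conjunction of two wires,
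taken at the same time, and gates do not form cycles. A \emph{delay} of length
$\lambda\ge1$ has a wire or an input $x'$ as its source. Its equation is
$x(t)=x'(t-\lambda)$ for $t\ge\lambda$, and $x(t)=0$ for $t<\lambda$.

The referee receives $z$ only through one delay of length $N=M+3$. All its other
delays have length $1$. It keeps a binary \emph{clock} showing $\min(t,N+M)$,
and stores $\theta,b,j_0,j_1$ as they arrive. At times $N,\dots,N+M-1$ it
receives the bits of $w$, and evaluates $w(\alpha)$ by Horner's rule, where
$e=(\alpha,\beta,\beta')$ is the disputed seed. It has a wire $\ok$ such that
\[
  \ok(t)=1\quad\Longleftrightarrow\quad t\ge N+M\ \text{ and }\ h_e(w)=b .
\]
These tasks involve $O(n^2)$ stored bits and polynomial-time updates, so
$\poly(n)$ wires suffice.

The system rules force Charlie to run the referee. For a conjunction
$x=x_1\land x_2$ and each $v\in\bits$, we have the rule
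\[
  a[x=v]\to\bigvee_{v_1\land v_2=v}\exists a_1[x_1=v_1]\,a_2[x_2=v_2]\,.\;
  \start(a_1)=\start(a)\land\start(a_2)=\start(a),
\]
and negations are treated likewise. For a delay, we have the rules
\begin{align*}
  a[x=1]\to{}&\exists a'[x'=1]\,.\;\start(a')\le_{\lambda,\lambda}\start(a),\\
  a[x=0]\to{}&\exists a'[x'=0]\,.\;\start(a')\le_{\lambda,\lambda}\start(a)
  \ \lor\ \exists a'[o=1]\,.\;\start(a')\le_{0,\lambda-1}\start(a).
\end{align*}
The goal is $\top\to\exists a[o=1]\,a'[\ok=1]\,.\;\start(a)\le\start(a')$. Since
$N$ is written in binary, $G_n$ has size $\poly(n)$.

Call a play \emph{honest} if Charlie ends all tokens in every ending round, $o$
is $1$ exactly at time $0$, and every wire obeys its equation. The wires at time
$t$ depend only on earlier inputs, so Charlie can always continue an honest play
honestly.

\begin{lemma}[Plays of $G_n$]
\label{lem:plays}
A play is successful if and only if it is honest and $\ok$ has taken the value
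$1$. Every winning play is honest. An honest play that ends with the starting
round of time $M+1$ is winning if and only if $b=\theta(w)$.
\end{lemma}
\begin{proof}
In an honest play, the equations provide the witnesses for the rules of the
wires, and the goal holds if and only if $\ok$ has been $1$. Conversely, in a
successful play the duration bounds force Charlie to end all tokens in every
ending round. The goal and the transition function of $o$ then force its values.
Each variable has exactly one token starting at each time, so the other rules
assert precisely the equations. Prefixes of honest plays are honest, hence so
are winning plays.

For the last statement, Charlie must continue honestly, and succeeds if and only
if the disputed seed $e$ satisfies $h_e(w)=b$. If $b=1$, he selects that seed,
and he has a suitable choice if and only if $\theta(w)=1$. If $b=0$, Eve selects
it, and all her choices suit him if and only if $\theta(w)=0$.
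\end{proof}

Before turning to the lower bound, we check that neither playing $G_n$ nor
describing its arena takes doubly exponential size.

\begin{theorem}[A small circuit and a small arena]
\label{thm:upper}
Charlie wins $G_n$, with a controller implemented by a sequential circuit of
size $2^{O(n)}$. Moreover, $G_n$ has an arena with an encoding in which the set
of states, the set of final states and the relations of all moves have OBDDs of
total size $2^{\poly(n)}$, in a common order with the two copies of each bit
consecutive.
\end{theorem}
\begin{proof}
Charlie plays honestly and stores $w$. He evaluates $h_e(w)$ for the $k$ seeds
of $\theta$, answers $\theta(w)$, and lets $j_1$ be the first index that gave
$1$, if there is one. This takes $\poly(M)=2^{O(n)}$ gates and latches, and wins
by Lemma~\ref{lem:plays}.

The arena reads the honest plays, and has states $(\kappa,\zeta)$. The part
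$\kappa$ has $\poly(n)$ bits. It records which kind of move comes next, and the
latest value, if any, of every variable other than $z$. The part
$\zeta\in\bits^N$ is the content of the long delay: it holds the values of $z$
that have been played but not yet delivered to the referee, and $0$ in unused
cells. A starting move of Charlie consumes the last cell and shifts $\zeta$. A
starting move of Eve writes the first cell. Ending moves leave $\zeta$ unchanged
and inspect at most its first cell. A state is final if a round has just been
completed and $\ok=1$.

Through the clock and the kind of the next move, $\kappa$ determines which cells
of $\zeta$ are in use. It does not depend on their contents, since $z$ reaches
the referee only through the long delay. So, for each reachable $\kappa$, the
reachable values of $\zeta$ are exactly the strings that vanish on the unused
cells. We keep only the reachable states.

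Order the bits of $\kappa$ before those of $\zeta$. Once the current and next
values of $\kappa$ are fixed, each set or relation in the statement only fixes
some cells, and copies or shifts the others. This takes $O(N)$ nodes. There are
$2^{\poly(n)}$ pairs of values of $\kappa$, and $2^{\poly(n)}$ moves that occur
in honest plays.
\end{proof}

\subsection{The size of controllers and winning regions}

We can now recover an encoding of words from any symbolic solution.

\begin{theorem}[Size of symbolic solutions]
\label{thm:main}
Every symbolic solution of $G_n$ has size $2^{\Omega(2^{n/2})}$.
\end{theorem}
\begin{proof}
Consider a symbolic solution of size $S$, with its vtree. Let $C$ be the set of
strings that have an outgoing transition labelled by a starting round that sets
the clock to $M$. For a query $\theta$ and a bit $b$, let
$C_{\theta,b}\subseteq C$ be the set of strings from which there is a path
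$\rho_1\rho_2\rho_3$, where $\rho_1$ is a starting round that sets the clock to
$M$ and the query to $\theta$, and $\rho_3$ is a starting round that sets the
answer to $b$.

By soundness and Lemma~\ref{lem:plays}, only rounds that occur in honest plays
label transitions, and there are $2^{\poly(n)}$ such rounds. So $C_{\theta,b}$
is a union of $2^{\poly(n)}$ projections of compositions of three relations, and
has width at most $S'=2^{\poly(n)}S^3$.

Let $q\in C$, and let $\pi$ be any play for which $q$ is sound. Then $\pi$ can
be honestly extended by a round that sets the clock to $M$. Thus $\pi$ stops
just before the starting round of time $M$, and Eve has spelled a word $w$ in
it. We claim that, for all $\theta$ and $b$,
\begin{equation}
\label{eq:decode}
  q\in C_{\theta,b}\quad\Longleftrightarrow\quad\theta(w)=b .
\end{equation}
If $q\in C_{\theta,b}$, then $\pi\rho_1\rho_2\rho_3$ is winning, so
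$b=\theta(w)$ by Lemma~\ref{lem:plays}. For the converse, no play is successful
before time $N+M$. We can therefore apply item~2 of
Definition~\ref{def:solution} three times, letting Eve ask $\theta$ in the first
round. This gives a path of three rounds from $q$. The resulting play is
winning, so its clock is right and its answer is $\theta(w)$. This
proves~\eqref{eq:decode}.

The tests separate words, so by~\eqref{eq:decode} the word $w$ depends only on
$q$. Call it $\dec(q)$. Then
$C_{\theta,b}=\{q\in C\mid\theta(\dec(q))=b\}$.

The map $\dec$ is onto. Given $w$, start from $q_0$ and apply item~2 repeatedly,
letting Eve spell $w$. Just before the starting round of time $M$, we are at a
string $q$ that is sound for the play so far. One more application shows that
$q\in C$, and then $\dec(q)=w$.

Theorem~\ref{thm:tests} now gives $\log S'\ge\varepsilon_02^{n/2}$, that is,
$3\log S\ge\varepsilon_02^{n/2}-\poly(n)$.
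\end{proof}

It remains to state the result for the objects that a synthesis procedure
handles. An \emph{encoding} of a controller or of an arena is any injective map
from its states to some $\bits^m$. A relation \emph{implements} a label if it
relates the code of each state exactly to the code of its successor under that
label, if there is one. On strings that are not codes, it may behave
arbitrarily.

\begin{theorem}[Controllers and winning regions]
\label{thm:machines}
Take a controller or an arena for $G_n$, in the sense of
Definition~\ref{def:machines}, any encoding of it with $m$ bits, and any vtree.
Suppose that $m\le S$, that every label is implemented by a relation of width at
most $S$, and that the following set has width at most $S$:
\begin{enumerate}
\item for a controller, the set of codes of its states;
\item for an arena, the set of codes of its winning region.
\end{enumerate}
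Then $S\ge2^{\Omega(2^{n/2})}$.
\end{theorem}
\begin{proof}
Let $Q$ be the set in the statement, and let $q_0$ be the code of the initial
state.

For a controller, let $T_\rho$ be the relation implementing $\rho$, intersected
with $Q\times\bits^m$. It has width at most $S^2$. The code of a state is sound
for any play that reaches it, because the controller wins, and reads every reply
of Eve until it has succeeded.

For an arena, let $T_{(\mu,\mu')}$ be the composition of the relations
implementing $\mu$ and $\mu'$, intersected with $Q\times Q$. It has width at
most $S^4$. A string with an outgoing transition encodes a winning state in
which Charlie moves. So does $q_0$, by Theorem~\ref{thm:upper}. Let $\pi$ be any
play that reaches such a state. Paths from its code stay in $Q$, so they extend
$\pi$ to winning plays. From a winning play that is not successful, Charlie has
a move after which every reply gives a winning play, and hence leads to $Q$. So
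the code is sound for $\pi$.

In both cases we have a symbolic solution of size at most $S^4$, and
Theorem~\ref{thm:main} applies.
\end{proof}

In particular, a symbolic attractor computation cannot end with the transitions
and the winning region both small, even if it reorders its variables or
re-encodes the states along the way. A procedure may also compute a set that
agrees with the winning region only on the codes of reachable states. Taking an
intersection, the bound still applies whenever those codes form a set of width
$2^{\poly(n)}$, as they do in Theorem~\ref{thm:upper}.

The set of codes cannot be left out of the count. To see this, encode the
controller of Theorem~\ref{thm:upper} by $\kappa$, $\zeta$, and $k$ further
blocks of bits, each holding a copy of $w$. At a time $t<M$, a transition writes
$z(t)$ at position $t$ of every copy. To determine $b$ and $j_1$, an OBDD
evaluates the $j$-th seed of $\theta$ on the $j$-th copy by Horner's rule. While
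doing so, it remembers only a field element and the first index that gave $1$.
All transitions are then implemented by OBDDs of size $2^{\poly(n)}$. The large
object is the set of codes, which has to say that the copies agree.

\section{Conclusions}
\label{sec:conclusions}

We have shown that the doubly exponential size of the controllers
of~\cite{AGG22,AGG24} cannot be avoided, in the worst case, by storing their
states and transitions as OBDDs, SDDs or structured DNNFs with a common
interleaved order or vtree. The same holds for winning regions together with the
transitions of the arena. The bound is unconditional, is independent of the
arena and of the encoding, and holds for games whose arena has a singly
exponential symbolic description. Theorem~\ref{thm:tests} does not mention
timelines, and can be used for any formalism able to express the referee.

The result says nothing about typical instances, and we have not tried to
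optimize its exponents. It also does not extend to controllers given as
circuits, which are small for $G_n$. Whether every game won by Charlie has a
circuit controller of singly exponential size is a separate question, which
resembles those studied in~\cite{FPS12}. It would also be useful to know which
restrictions on synchronization rules guarantee that a small symbolic arena has
a small symbolic solution.

\end{document}
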